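# THE OPTIMAL RATE OF BLOCK-PARTITIONED CONVEX OPTIMIZATION FOR EVERY COUPLING MATRIX AND EVERY COMMUNICATION SCHEDULE, UP TO A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $M$ processors, each controlling one block of variables of a smooth convex or strongly convex cost. A given matrix bounds the coupling between blocks. Messages follow an arbitrary schedule of length $T$, with no bound on delays or outages. To the matrix and the schedule we attach one number, the effective duration, defined by a spectral condition on the links that are late. We prove that the least worst-case error is that of accelerated gradient descent run for this duration, up to a factor $O(\sqrt{\log MT})$ in the duration. The worst case is taken over all dimensions, gradients are exact, the schedule is known, and neither local computation nor message length is charged.

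## 1. INTRODUCTION

When the variables of an optimization problem are divided among several processors, each processor has to work with outdated values of the variables of the others. Tsitsiklis, Bertsekas and Athans [14] proved that gradient-like algorithms still converge if these values are not too old. They left open how much asynchronism can be accepted before the rate of convergence suffers. They also pointed out, on the basis of sufficient conditions from [13], that the frequency with which two processors communicate ought to depend on how strongly their variables are coupled. A full answer should take the couplings and the timing of the messages as given, and say what the best algorithm can achieve.

Much is known when the timing is summarized by a delay parameter. Lower bounds for a fixed delay are given in [1], accelerated methods with delays in [7,8], and rates under growing delay bounds in [18]. Link-dependent delays are studied in [5,15], for processors that share one decision vector. Arbitrary dependency graphs are treated in [17], for an oracle that returns the whole gradient. For partitioned saddle problems and synchronous rounds, [9] shows that the communication cost depends only on the coupling between blocks. We know of no published result that determines the attainable error for a general coupling matrix and a general schedule. Delay bounds cannot do so, even if given link by link, because they do not record which links are late together.

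Our answer is as follows. Let each processor advance a private measure of progress, at a speed of its choice. Over every stretch of progress of length $\delta$, require that the coupling matrix, restricted to the links that brought no news, have spectral norm at most $1/\delta^2$. Let $\Theta$ be the largest progress that all processors can reach under this rule. For convex costs with a minimizer in the unit ball, in the model described in the abstract, we show that

$$\frac{1}{25\,\Theta^2}\ \le\ \text{least worst-case error}\ \le\ \frac{C\log (MT)}{\Theta^2},$$

with $C$ an absolute constant. For strongly convex costs, a hyperbolic sine replaces $\delta$ in the rule, and the exponent of convergence is determined up to a factor $O(\sqrt{\log MT})$. The lower bound holds for all randomized algorithms whose queries are bounded, in number and norm, independently of the dimension.

Several tools are borrowed. The averaging in our algorithm comes from Nesterov's method [10], in the form given in [3]. Predicting delayed gradients and correcting them later is the device of [6]. Proximal terms anchored at several past iterates appear in [4,19]. Hard functions that reveal their coordinates gradually are classical [10], and hiding the coordinates by a random rotation follows [2,16]. The new elements are the spectral rule, a way of predicting and correcting that exploits it without knowing in advance which links will be late, and a duality argument that builds a hard function for any schedule.

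Section 2 describes the model and defines the effective duration. Section 3 gives the algorithm and the main theorem. Three examples accompany the development. One of them shows that if a changing fraction $f$ of uniformly coupled processors is cut off for $\tau$ time units at a time, the unavoidable slowdown is of order $1+\tau f^{1/4}$. Section 4 discusses what remains open. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2. A MODEL OF COUPLING AND COMMUNICATION

We work in the setting called specialization in [14]. Let $x=(x_1,\dots,x_M)$, where $x_i\in\mathbb R^d$ belongs to processor $i$, and let $\nabla_i$ denote the gradient with respect to $x_i$. We use the Euclidean norm for vectors and the spectral norm for matrices.

We are given $\mu\ge0$ and a symmetric nonnegative $M\times M$ matrix $K$ with zero diagonal. We assume that $K$ has no zero row, since an uncoupled processor can solve its problem alone.

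**Assumption 2.1:** The cost $J$ has the following properties.

a) The function $h(x)=J(x)-\frac\mu2\|x\|^2$ is convex, and $\nabla J$ is Lipschitz with constant $L$.

b) If $i\ne j$ and $x,y$ differ only in block $j$, then $\|\nabla_iJ(x)-\nabla_iJ(y)\|\le K_{ij}\|x_j-y_j\|$.

c) $J$ has a minimizer $x^*$ with $\|x^*\|\le1$.

Time takes the values $1,\dots,T$. At time $t$, processor $i$ knows the history of processor $j$ up to the end of time $p_{ij}(t)$. We call the collection $\{p_{ij}\}$ the *schedule*.

**Assumption 2.2:** Each $p_{ij}$ is integer-valued and nondecreasing, with $p_{ij}(0)=0$. Moreover, $p_{ii}(t)=t$, $p_{ij}(t)<t$ for $i\ne j$ and $t\geq 1$, and $p_{lj}(p_{il}(t))\le p_{ij}(t)$.

The last condition says that information may be forwarded. Any pattern of transmissions, delays and losses gives rise to such a schedule.

At each time, processor $i$ may evaluate $\nabla_iJ$ at several successively chosen points, called *queries*. At time $T$ it outputs a block $\hat x_i$. An *algorithm* specifies, for each $d$, the queries and outputs as measurable functions of the available histories and of a common random seed. It may depend on $K,\mu,L$ and the schedule. We require that the number of queries, and the norms of the queries and outputs, have a finite bound independent of $d$ and $J$. The *minimax error* is

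$$\mathcal E_\mu=\sup_L\ \inf_{\text{algorithms}}\ \sup_{d,\,J}\ E\,[J(\hat x)-J(x^*)],\tag{2.1}$$

where $J$ ranges over the functions satisfying Assumption 2.1.

**Remarks:**

1. The supremum over $L$, together with free local computation, isolates the error caused by communication.
2. We do not assume that $J$ is a sum of pairwise terms, or that its Hessian is diagonally dominant.
3. If $\|x^*\|\le R$, all errors are multiplied by $R^2$.

### Examples

**Example I: Fixed Delays on a Line.** Let $K_{ij}=|i-j|^{-3}$ for $i\neq j$, let $p_{ij}(t)=\max\{0,t-|i-j|\}$, and let $T=M\ge3$.

**Example II: Rotating Outages.** Let $M\ge8$ and $K_{ij}=1/M$ for $i\ne j$. Let $T$ be a multiple of an integer $\tau$. During the $k$-th period, $(k-1)\tau<t\le k\tau$, an arbitrary set $P_k$ of $fM\ge1$ processors is cut off. That is, for $i\neq j$, we have $p_{ij}(t)=(k-1)\tau$ if $i$ or $j$ belongs to $P_k$, and $p_{ij}(t)=t-1$ otherwise.

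**Example III: Groups Active at Different Times.** Let $M=4$, with the pairs $\{1,2\}$ and $\{3,4\}$ coupled with strength 1 and no other coupling. Let $T$ be even. Within the first pair, $p_{ij}(t)=\min\{t-1,T/2\}$. Within the second, $p_{ij}(t)$ is $0$ for $t\le T/2$ and $t-1$ afterwards. The pairs never hear from each other.

### The effective duration of a schedule

A *pacing of length* $\ell$ is a family of nondecreasing functions $\theta_i:\{0,\dots,T\}\to[0,\ell]$ with $\theta_i(0)=0$ and $\theta_i(T)=\ell$. For $0\le\alpha<\beta\le\ell$, an ordered pair $(i,j)$, $i\neq j$, is *late on* $[\alpha,\beta]$ if, for some $t$,

$$\theta_i(t)\ge\beta\qquad\text{and}\qquad\theta_j(p_{ij}(t))\le\alpha .$$

Thus $i$ reaches $\beta$ before hearing that $j$ has passed $\alpha$. Let $K[\alpha,\beta]$ be the matrix obtained from $K$ by keeping the entries of the late pairs and setting the others to zero.

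Define $S_\mu(\delta)=\sinh(\sqrt\mu\,\delta)/\sqrt\mu$, with $S_0(\delta)=\delta$. A pacing is *admissible* if

$$\|K[\alpha,\beta]\|\;S_\mu(\beta-\alpha)^2\le1,\qquad 0\le\alpha<\beta\le\ell.\tag{2.2}$$

The *effective duration* $\Theta_\mu$ is the supremum of the lengths of admissible pacings.

Take $\mu=0$ in Example I and let $\theta_i(t)=t/\sqrt3$. A pair late on $[\alpha,\beta]$ has $|i-j|\ge\delta$, where $\delta=\sqrt3(\beta-\alpha)$. The row and column sums of $K[\alpha,\beta]$ are therefore at most $2\sum_{r\ge\delta}r^{-3}\le3/\delta^2$. Hence $\Theta_0\ge M/\sqrt3$.

In Example III, let the first pair use $\min\{t,T/2\}$ and the second $(t-T/2)_+$. This gives $\Theta_0\ge T/2$. An admissible pacing common to all four processors has length at most 2, so individual speeds are essential.

**Lemma 2.1:** (i) We have $0<\Theta_\mu<\infty$, and $\Theta_\mu$ is nonincreasing in $\mu$.

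(ii) If there is an admissible pacing of length $\ell_0>0$, then there is one of length $\ell\ge\ell_0/2$ such that, with $g=\ell/(2MT)$,

$$\|K[\alpha,\beta]\|\le S_\mu(\max\{\beta-\alpha,g\})^{-2},\qquad 0\le\alpha<\beta\le\ell.\tag{2.3}$$

**Proof:** See Appendix A.

## 3. RATE OF CONVERGENCE RESULTS

We first describe an algorithm in terms of local step counters. Processor $i$ computes vectors $z_i(1),\dots,z_i(N)$ and transmits them with their indices. We set $z_i(n)=0$ for $n\le0$.

At its step $n$, processor $i$ uses the vectors $z_j(s)$ with $s\le\pi_{ij}(n)$. Here $\pi_{ij}$ is nondecreasing, $0\le\pi_{ij}(n)\le n-1$, and $\pi_{ii}(n)=n-1$. Let $\sigma_{ij}(s)$ be the first step $n$ with $\pi_{ij}(n)\ge s$, or $N+1$ if there is none. Let $\bar K=K+LI$. The letter $D$ ranges over the powers of two $1,2,4,\dots$ not exceeding $N$.

**Assumption 3.1:** There are numbers $k_D$ such that, for all $D$ and $n$, the matrix with entries $\bar K_{ij}\,\mathbf 1\{n-\pi_{ij}(n)\ge D\}$ has norm at most $k_D$.

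Given a step-size $\gamma>0$, let $A_n=S_\mu(n\gamma)^2$ for $n\ge0$ and $A_n=0$ for $n<0$. Define

$$a_n=A_n-A_{n-1},\qquad b_n=1+\mu A_n,\qquad c_u=112\,\gamma^2\sum_{D>u/23}k_D\,e^{30\gamma\sqrt\mu D}\quad(u\geq 1).$$

The output is $x(N)$, where

$$x(n)=\frac1{A_n}\sum_{s=1}^na_sz(s).\tag{3.1}$$

Processor $i$ would like to evaluate its partial gradient at $x(n)$, but at step $n$ it lacks the terms $z_j(s)$ with $\pi_{ij}(n)<s\le n$. With each missing term we associate two reflected indices,

$$r=2\pi_{ij}(n)+1-s,\qquad q=2\sigma_{ij}(s)-1-n.\tag{3.2}$$

The processor substitutes $z_j(r)$ for $z_j(s)$, and undoes the substitution at step $q$. This is possible because $r\le\pi_{ij}(n)$ and $q\ge\sigma_{ij}(s)$.

For $m\ge n$, let $y^i(n|m)$ be the vector (3.1) with those substitutions in place for which $q>m$. Let

$$G_i(m)=\sum_{n=1}^ma_n\nabla_ih\big(y^i(n|m)\big),\qquad G_i(0)=0.$$

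At step $m$, processor $i$ obtains $z_i(m)$ from

$$G_i(m)-G_i(m-1)+\mu a_mz_i(m)+\sum_{u\ge1}c_ub_{m-u}\big(z_i(m)-z_i(m-u)\big)=0.\tag{3.3}$$

Since $G_i(m)$ does not involve $z_i(m)$, this is an explicit update. It requires no advance knowledge of the delays beyond the numbers $k_D$.

**Theorem 3.1:** Let Assumptions 2.1 and 3.1 hold, and suppose that

$$30000\,\gamma^2\sum_DD^2k_D\,e^{30\gamma\sqrt\mu D}\le1.\tag{3.4}$$

Then

$$J(x(N))-J(x^*)\le\frac{\|x^*\|^2}{2\,S_\mu(N\gamma)^2}.$$

**Proof:** See Appendix A.

For example, if $\mu=0$ and $k_D=O(D^{-2-\varepsilon})$ for some $\varepsilon>0$, the error is $O(1/N^2)$ although the delays may be unbounded.

The proof rests on a cancellation. Each substitution error enters (3.3) twice, with opposite signs, so its net effect is a product of two differences of iterates. The reflections (3.2) spread these differences over a window instead of concentrating them at the ends of an outage. The errors at scale $D$ are then bounded by $k_D$ times the local variance of the iterates, and the last term of (3.3) absorbs that variance.

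Our main result shows that, with its steps suitably distributed over time, this algorithm is nearly optimal on every schedule.

**Theorem 3.2:** For every $\mu\ge0$, every coupling matrix $K$ as in Section 2, and every schedule satisfying Assumption 2.2, the minimax error (2.1) satisfies

$$S_\mu\big(5\,\Theta_\mu\big)^{-2}\ \le\ \mathcal E_\mu\ \le\ S_\mu\!\left(\frac{\Theta_\mu}{1000\sqrt{\log_2(8MT)}}\right)^{-2}.\tag{3.5}$$

**Proof:** See Appendix A for the upper bound and Appendix B for the lower bound.

We have not tried to optimize the constants. For the lower bound, we introduce a convex program whose feasible points yield admissible pacings. Its Lagrange multipliers form a weighted network on the local states of the processors. This network defines a cost function with one coordinate per state, none of which can be discovered ahead of the schedule.

We now return to the examples. In Example II, we obtain matching bounds without a logarithm.

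**Corollary 3.1:** In Example II,

$$\frac{1+\tau^2\sqrt f}{500\,T^2}\ \le\ \mathcal E_0\ \le\ 45000\,\frac{1+\tau^2\sqrt f}{T^2}.$$

The upper bound is achieved without advance knowledge of the sets $P_k$.

**Proof:** See Appendix B.

Outages of length up to $f^{-1/4}$ thus cost only a constant factor, even if every link suffers them in turn. Example I shows that the logarithm in (3.5) cannot in general be replaced by anything of smaller order.

**Proposition 3.1:** In Example I, $\mathcal E_0\ge(\ln M-1)/(300\,\Theta_0^2)$.

**Proof:** See Appendix B.

## 4. EXTENSIONS AND CONCLUSIONS

The upper bound in Theorem 3.2 uses the schedule to choose a pacing and the associated parameters. It is enough to learn the schedule after the fact. Each processor can run one copy of the algorithm for every schedule that agrees with its observations, and select its output once the true schedule is disclosed. This is very expensive. Whether a nearly optimal pacing can always be found on line by a simple distributed rule remains open.

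We have not charged for the length of messages or for repeated gradient evaluations. Such charges leave the lower bound valid, but may call for a different algorithm. Noisy gradients, which are central in [14], are also outside our results.

Within this model, condition (2.2) gives the relation between coupling and communication that [14] anticipated. Up to the factor in (3.5), it is both necessary and sufficient for reaching a given accuracy, however irregular the schedule.

## APPENDIX A

We use repeatedly that the norm of a nonnegative matrix is a nondecreasing function of its entries.

**Proof of Lemma 2.1:** (i) Every pacing with $\|K\|S_\mu(\ell)^2\le1$ is admissible. If $K_{ij}>0$, then (2.2) gives $\theta_i(t)\le\theta_j(p_{ij}(t))+K_{ij}^{-1/2}$, and induction on $t$ bounds the length. Monotonicity holds because $S_\mu$ increases with $\mu$.

(ii) The values of the pacing cut $[0,\ell_0]$ into at most $MT$ gaps. Shrink to a point each gap shorter than $\ell_0/(2MT)$. This is a nondecreasing map with Lipschitz constant 1. It produces a pacing of length $\ell\in[\ell_0/2,\ell_0]$, whose distinct values differ by at least $g$.

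A pair late on $[\alpha,\beta]$ for the new pacing was late, for the old one, between the largest preimage of $\alpha$ and the smallest preimage of $\beta$. That interval is at least as long, so the new pacing is admissible. Finally, the late pairs do not change if $\alpha$ is lowered and $\beta$ is raised to the nearest values of the new pacing. This gives (2.3). ∎

**Proof of Theorem 3.1:** For the analysis only, set $z(m)=x^*$ for $m>N$. Let $\zeta(m)=z(m)-x^*$ and

$$\Phi(x)=J(x)-J(x^*)-\tfrac\mu2\|x-x^*\|^2.$$

Then $\Phi$ is convex, $\Phi(x^*)=0$, and $\nabla\Phi=\nabla h+\mu x^*$. Changing one block at a time gives

$$\|\nabla_ih(x)-\nabla_ih(y)\|\le\sum_j\bar K_{ij}\|x_j-y_j\|.\tag{A.1}$$

The function $S_\mu^2$ is convex, and $b_n=\cosh^2(n\gamma\sqrt\mu)$ for $n\ge0$. Hence $a_n$ is nondecreasing, and

$$a_n^2\le4\gamma^2A_nb_n,\qquad b_m-b_{m-u}\le\mu ua_m,\qquad b_n\le e^{2\gamma\sqrt\mu\,(n-l)_+}b_l.\tag{A.2}$$

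Also $112\cdot23^2/2<30000$, so (3.4) implies

$$\sum_uuc_u\le1.\tag{A.3}$$

We take the inner product of (3.3) with $\zeta_i(m)$, sum over $i$ and $1\le m\le N$, and examine the resulting terms.

*The gradient terms.* For $n\le N$ and $m>n$, let

$$e_i(n,m)=a_n\big[\nabla_ih(y^i(n|m))-\nabla_ih(y^i(n|m-1))\big].$$

Since $y^i(n|m)=x(n)$ for large $m$,

$$G_i(m)-G_i(m-1)=a_m\nabla_ih(x(m))-\sum_{l>m}e_i(m,l)+\sum_{n<m}e_i(n,m).$$

As $\zeta(m)=0$ for $m>N$, the total contribution of the $e_i$ is

$$\sum_i\sum_{n\le N}\sum_{m>n}\langle e_i(n,m),\,z_i(m)-z_i(n)\rangle.$$

By (A.1), and because $a_na_s/A_n\le4\gamma^2b_n$ for $s\le n$, its absolute value is at most

$$\mathcal R=4\gamma^2\sum_{i,j}\bar K_{ij}\sum_{n\le N}\ \sum_{\pi_{ij}(n)<s\le n}b_n\,\|z_j(s)-z_j(r)\|\,\|z_i(q)-z_i(n)\|,\tag{A.4}$$

with $r,q$ as in (3.2).

Next, (3.1) gives $a_m\zeta(m)=a_m(x(m)-x^*)+A_{m-1}(x(m)-x(m-1))$, where we put $x(0)=0$. By convexity of $\Phi$,

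$$a_m\langle\nabla h(x(m))+\mu z(m),\zeta(m)\rangle\ge A_m\Phi(x(m))-A_{m-1}\Phi(x(m-1))+\mu a_m\|\zeta(m)\|^2.$$

These terms sum to at least $A_N\Phi(x(N))+\mu Y$, where $Y=\sum_{m=1}^Na_m\|\zeta(m)\|^2$.

*The last term of (3.3).* For each $u$,

$$2\sum_{m\ge1}b_{m-u}\langle\zeta(m)-\zeta(m-u),\zeta(m)\rangle=\sum_{m\ge1}b_{m-u}\|z(m)-z(m-u)\|^2-\sum_{m\ge1}(b_m-b_{m-u})\|\zeta(m)\|^2-u\|x^*\|^2.$$

By (A.2) and (A.3), the contribution is at least $\mathcal D-\frac\mu2Y-\frac12\|x^*\|^2$, where

$$\mathcal D=\tfrac12\sum_{l<m}c_{m-l}\,b_l\,\|z(m)-z(l)\|^2$$

and $l,m$ range over all integers. Altogether,

$$A_N\Phi(x(N))+\tfrac\mu2Y\le\tfrac12\|x^*\|^2+\mathcal R-\mathcal D.$$

Jensen's inequality gives $Y\ge A_N\|x(N)-x^*\|^2$. The theorem therefore follows if $\mathcal R\le\mathcal D$.

*Proof that $\mathcal R\le\mathcal D$.* Call $(i,j)$ *stale* on an integer interval $[w,w']\subset[0,N]$ if $\pi_{ij}(w')\le w$. This property passes to subintervals. For a term $(i,j,n,s)$ of (A.4), the pair is stale on both

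$$[\pi_{ij}(n),\,n]\qquad\text{and}\qquad[s-1,\,\sigma_{ij}(s)-1],$$

and both intervals contain $[s-1,n]$. Assign the term to a longest dyadic interval $W=[w,w+D]$, with $w$ a multiple of $D$, contained in one of them.

By maximality, both intervals have length less than $4D$. Hence

$$w-3D<s\le n<w+4D,\qquad s-r<8D,\qquad q-n<8D.$$

All four indices thus lie in the set $\hat W$ of the $23D$ integers in $(w-11D,\,w+12D]$. Let $\bar z$ be the mean of $z$ over $\hat W$, and let $V_i^2=\sum_{m\in\hat W}\|z_i(m)-\bar z_i\|^2$.

Fix $i,j,W$ and consider the terms assigned to them. For fixed $n$, the indices $s$ and their reflections $r$ are all distinct, so $\sum_s\|z_j(s)-z_j(r)\|^2\le2V_j^2$. For fixed $s$, the indices $n$ and their reflections $q$ are all distinct, so $\sum_n\|z_i(q)-z_i(n)\|^2\le2V_i^2$. Each of $n,s$ takes at most $7D$ values. By the Cauchy–Schwarz inequality,

$$\sum_{n,s}\|z_j(s)-z_j(r)\|\,\|z_i(q)-z_i(n)\|\le14D\,V_iV_j.$$

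Only pairs stale on $W$ occur. Assumption 3.1, at step $w+D$, bounds the sum of $\bar K_{ij}V_iV_j$ over these pairs by

$$k_D\sum_iV_i^2=\frac{k_D}{23D}\sum_{l<m\text{ in }\hat W}\|z(m)-z(l)\|^2.$$

By (A.2), $b_n\le e^{30\gamma\sqrt\mu D}b_l$ for all $l\in\hat W$. The terms assigned to $W$ therefore contribute to $\mathcal R$ at most

$$\tfrac{56}{23}\,\gamma^2k_D\,e^{30\gamma\sqrt\mu D}\sum_{l<m\text{ in }\hat W}b_l\|z(m)-z(l)\|^2.$$

A pair $l<m$ lies in at most 23 sets $\hat W$ of scale $D$, and in none unless $D>(m-l)/23$. Summing over $W$ and using the definition of $c_u$ gives $\mathcal R\le\mathcal D$. ∎

**Proof of the upper bound in Theorem 3.2:** Fix $L$ and an admissible pacing of length $\ell_0>0$, and replace the pacing by that of Lemma 2.1(ii). For large $N$, let

$$\eta=\ell/N,\qquad Z=500\sqrt{\log_2(8MT)},\qquad\gamma=\eta/Z.$$

At time $t$, processor $i$ performs the steps $n$ with $\theta_i(t-1)<n\eta\le\theta_i(t)$. For $j\neq i$ it can use

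$$\pi_{ij}(n)=\min\{n-1,\ \lfloor\theta_j(p_{ij}(t))/\eta\rfloor\}.$$

If $n-\pi_{ij}(n)\ge D\ge2$, then $i\ne j$ and $(i,j)$ is late on $[(n-D+1)\eta,\,n\eta]$. This interval has length at least $\delta_D=D\eta/2$. By (2.3), Assumption 3.1 holds with

$$k_1=\|\bar K\|,\qquad k_D=S_\mu(\max\{\delta_D,g\})^{-2}\quad(D\ge2).$$

We have $Z\ge600$, and $x^2e^{x/10}\le2\sinh^2x$ for $x\ge0$. (For $x\le6$ use $\sinh x\ge x$; for $x>6$ use $\sinh x\ge xe^{x/2}/2$.) Consequently,

$$\gamma^2D^2k_D\,e^{30\gamma\sqrt\mu D}\le\frac8{Z^2}\min\{1,\delta_D^2/g^2\},\qquad D\ge2.$$

Since $\delta_D\le MTg$, the minima sum to at most $1+\log_2(MT)+\frac43\le\log_2(8MT)$. The scales $D\ge2$ thus contribute at most $0.96$ to the left side of (3.4). The contribution of $D=1$ tends to zero as $N\to\infty$, so (3.4) holds for large $N$.

Theorem 3.1 now applies, with $N\gamma\ge\ell_0/(2Z)$. Each processor makes at most $N^2$ queries. The norms of the queries and outputs are bounded independently of $d$ and $J$, because $\|\nabla J(x)\|\le L(\|x\|+1)$. We conclude by letting $\ell_0$ approach $\Theta_\mu$. ∎

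## APPENDIX B

Until the end of the proof of Lemma B.4 we assume that $\mu>0$.

A *state* is a pair $(i,t)$ with $0\le t\le T$. There is an *arc* from $f=(j,s)$ to $e=(i,t)$ if $i\ne j$ and $s\ge p_{ij}(t)$. A *network* consists of masses $m_e\ge0$, summing to 1, and arc weights $w_{fe}\ge0$, such that for every ordered pair $i\ne j$ and all nonnegative $\xi,\xi'$,

$$\sum_{e\in i,\ f\in j}w_{fe}\,\xi_e\xi'_f\le\frac{K_{ij}}2\Big(\sum_{e\in i}m_e\xi_e^2\Big)^{1/2}\Big(\sum_{f\in j}m_f\xi_f'^2\Big)^{1/2}.\tag{B.1}$$

Here $e\in i$ means that $e$ is a state of processor $i$. The right side is concave in $m$, so the networks form a compact convex set.

Let $\mathcal A$ be the set of functions on the states with $1=A(i,0)\le A(i,1)\le\dots\le A(i,T)$. Define

$$F(m,w;A)=\sum_{\text{arcs}}w_{fe}\Big(\sqrt{A(e)}-\sqrt{A(f)}\Big)_+^2-\mu\sum_em_eA(e).$$

This function is linear in $(m,w)$. It is convex and continuously differentiable in $A>0$, since each arc term is a multiple of the perspective of the convex function $(\sqrt x-1)_+^2$.

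Call $A\in\mathcal A$ *feasible* if $F(m,w;A)\le0$ for every network. For instance, $A\equiv1$ is feasible. Let

$$B=\sup_{A\text{ feasible}}\ \min_iA(i,T),\qquad\ell_\mu=\frac{\ln B}{4\sqrt\mu}.$$

**Lemma B.1:** (i) Let $A$ be feasible and $\vartheta=(\ln A)/(4\sqrt\mu)$. Take a finite list of states, with repetitions allowed, and give its items weights $\xi_e\ge0$. Choose arcs between items which form a matching for each ordered pair of processors. Then

$$2\sum_{\text{chosen arcs}}K_{ij}\,\xi_e\xi_f\,S_\mu\big((\vartheta(e)-\vartheta(f))_+\big)^2\le\sum_{\text{items}}\xi_e^2.\tag{B.2}$$

(ii) The supremum $B$ is attained, and $\ell_\mu\le\Theta_\mu$.

**Proof:** (i) Give item $e$ the mass $\xi_e^2/A(e)$, and give a chosen arc the weight $\frac12K_{ij}\xi_e\xi_f/\sqrt{A(e)A(f)}$. Add the contributions of repeated states, and divide everything by the total mass. Then (B.1) follows from the Cauchy–Schwarz inequality. The inequality $F\le0$ becomes (B.2), because

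$$\frac{\big(\sqrt{A(e)}-\sqrt{A(f)}\big)_+^2}{\sqrt{A(e)A(f)}}=4\mu\,S_\mu\big((\vartheta(e)-\vartheta(f))_+\big)^2.$$

(ii) Applied to a single arc, (B.2) gives $\vartheta(i,t)\le\vartheta(j,p_{ij}(t))+K_{ij}^{-1/2}$ whenever $K_{ij}>0$. By induction on $t$ the feasible set is bounded. It is also closed, so $B$ is attained.

For a maximizer, consider the pacing $\theta_i(t)=\min\{\vartheta(i,t),\ell_\mu\}$. Given $\alpha<\beta$, let $e_i$ be the first state of $i$ with $\theta_i\ge\beta$, and $f_j$ the last state of $j$ with $\theta_j\le\alpha$. If $(i,j)$ is late on $[\alpha,\beta]$, there is an arc from $f_j$ to $e_i$, and $\vartheta(e_i)-\vartheta(f_j)\ge\beta-\alpha$. Choose these arcs. Weight the $e_i$ and the $f_j$ by nonnegative unit vectors $\xi,\xi'$ with $\xi^\top K[\alpha,\beta]\xi'=\|K[\alpha,\beta]\|$. Then (B.2) yields (2.2). □

Fix a maximizer $A^*$. We index the coordinates of $x_i\in\mathbb R^{T+1}$ by the states of processor $i$. Let $\mathcal Y$ be the set of vectors $y$ with $1=y_{i,0}\ge y_{i,1}\ge\dots\ge y_{i,T}\ge0$ for all $i$. For an arc, let $\rho_{fe}=(A^*(e)/A^*(f))^{1/4}$.

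**Lemma B.2:** There are a network $(m,w)$, a probability vector $\omega$, and a number $\lambda\ge\mu/(B-1)$ such that the function

$$\Psi(y)=\frac\mu2\sum_em_ey_e^2+\frac12\sum_{\text{arcs}}w_{fe}\big(\rho_{fe}y_f-y_e/\rho_{fe}\big)_+^2$$

satisfies

$$\Psi(y)-\Psi(\mathbf 1)\ge\lambda\sum_i\omega_i(1-y_{i,T}),\qquad y\in\mathcal Y.\tag{B.3}$$

**Proof:** Consider the functions

$$\kappa F(m,w;A)+(1-\kappa)\Big(B-\sum_i\omega_iA(i,T)\Big),\qquad 0\le\kappa\le1.$$

They are convex in $A$, and linear in the parameter $(\kappa m,\kappa w,(1-\kappa)\omega)$, which ranges over a compact convex set. By the definition of $B$, their maximum is nonnegative at every $A\in\mathcal A$. For a continuous convex–concave function on convex sets, one of them compact, the infimum and supremum may be interchanged [12]. Hence one of these functions is nonnegative on all of $\mathcal A$.

Taking $A(i,T)$ large excludes $\kappa=0$, and taking $A\equiv1$ excludes $\kappa=1$. With $\lambda=(1-\kappa)/\kappa>0$,

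$$F(m,w;A)+\lambda\Big(B-\sum_i\omega_iA(i,T)\Big)\ge0,\qquad A\in\mathcal A.\tag{B.4}$$

The choice $A\equiv1$ gives $\lambda(B-1)\ge\mu$.

At $A^*$ both terms of (B.4) are nonpositive, so equality holds there. For $y\in\mathcal Y$ and $\varepsilon>0$, we have $A^*+\varepsilon(\mathbf 1-y)\in\mathcal A$. Differentiating (B.4) at $\varepsilon=0$,

$$\langle\nabla_AF(m,w;A^*),\mathbf 1-y\rangle\ge\lambda\sum_i\omega_i(1-y_{i,T}).$$

Finally, $\nabla\Psi(\mathbf 1)=-\nabla_AF(m,w;A^*)$. Indeed, on both sides a state contributes $\mu m_e$, and an arc contributes $w_{fe}(\rho_{fe}^2-1)_+$ at $f$ and $-w_{fe}(1-\rho_{fe}^{-2})_+$ at $e$. Convexity of $\Psi$ gives (B.3). □

Call the coordinate $(j,s)$ *hidden* at $(i,t)$ if $s\ge p_{ij}(t)$. In particular, $(i,s)$ is hidden at $(i,t)$ for all $s\ge t$.

**Lemma B.3:** For every $\lambda'<\lambda$, there are $\delta>0$ and a function $J=h+\frac\mu2\|\cdot\|^2$, satisfying Assumption 2.1 with $d=T+1$ and some $L$, such that:

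a) If $t\ge1$ and all coordinates of $x$ hidden at $(i,t)$ have magnitude at most $\delta$, then $\partial h(x)/\partial x_{i,s}=0$ for all $s\ge t$.

b) If $|x_{i,T}|\le\delta$ for all $i$, then $J(x)-\min J\ge\lambda'$.

**Proof:** Let $v_e=\sqrt{m_e}$, so that $\|v\|=1$. Let $C=\prod_iC_i$ be the compact convex set $\{(v_ey_e)_e:y\in\mathcal Y\}$. For $\Lambda\ge1$ and $\epsilon=1/\Lambda$, define

$$g_\Lambda(a,b)=\min\Big\{\tfrac12(a-a')^2+\tfrac\Lambda2(b-b')^2:\ b'\ge-\epsilon,\ a'\le b'+2\epsilon\Big\}.$$

This is a weighted squared distance to a convex set, so it is convex and has a Lipschitz gradient. With $b'$ the minimizing value, $\partial_ag_\Lambda=(a-b'-2\epsilon)_+$. Therefore

$$\partial_ag_\Lambda=0\ \text{ if }a\le\epsilon,\qquad\nabla g_\Lambda=0\ \text{ if }|a|,|b|\le\epsilon,\tag{B.5}$$

the latter because $g_\Lambda$ attains its minimum value 0 there.

For fixed $a$, the map $b\mapsto b'$ is a proximal map, hence nonexpansive [11, Section 31]. So $\partial_ag_\Lambda$ is 1-Lipschitz in $b$. By the symmetry of mixed differences, $\partial_bg_\Lambda$ is 1-Lipschitz in $a$.

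By (B.1), an arc of positive weight joins states of positive mass. We may thus define

$$h_\Lambda(x)=\sum_{w_{fe}>0}w_{fe}\,g_\Lambda\Big(\frac{\rho_{fe}x_f}{v_f},\frac{x_e}{\rho_{fe}v_e}\Big)+\Lambda\sum_i\operatorname{dist}^2\big(x_i,\ C_i+[-\epsilon,\epsilon]^{T+1}\big),$$

and $J_\Lambda=h_\Lambda+\frac\mu2\|\cdot\|^2$. Assumption 2.1(a) holds for some $L$.

For $e\in i$ and $f\in j$ with $i\neq j$, the derivative $\partial h_\Lambda/\partial x_e$ is Lipschitz in $x_f$ with constant $(w_{fe}+w_{ef})/(v_ev_f)$, where absent terms count as zero. By (B.1), each of the two matrices in this sum has norm at most $K_{ij}/2$. This proves Assumption 2.1(b).

We next check (a). Take $\delta\le\epsilon$ so small that coordinates of magnitude at most $\delta$ give arguments of $g_\Lambda$ of magnitude at most $\epsilon$. Let $e=(i,s)$ with $s\ge t$. Three kinds of terms involve $x_e$.

- Arcs leaving $e$ contribute nothing, by the first part of (B.5).
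- An arc entering $e$ comes from some $(j,s')$ with $s'\ge p_{ij}(s)\ge p_{ij}(t)$. This coordinate is hidden too, so the second part of (B.5) applies.
- The set $C_i$ is preserved when the coordinates with $s\ge t$ are set to zero. Hence the point of $C_i+[-\epsilon,\epsilon]^{T+1}$ nearest to $x_i$ agrees with $x_i$ in those coordinates, and the distance term contributes nothing.

As $\Lambda\to\infty$, the functions $J_\Lambda$ increase to a limit $J_\infty$. It equals $\Psi(y)$ at the point $(v_ey_e)_e\in C$, and $+\infty$ outside $C$. By (B.3) and strong convexity, $v$ is its unique minimizer. Moreover, $J_\infty(x)\ge J_\infty(v)+\lambda$ whenever all $x_{i,T}$ vanish, since for such $x\in C$ we may take all $y_{i,T}=0$.

The $J_\Lambda$ are continuous and bounded below by $\frac\mu2\|x\|^2$. By monotonicity, $x_\Lambda\to x$ implies $\liminf J_\Lambda(x_\Lambda)\ge J_\infty(x)$. Passing to convergent subsequences, we find that the minimizers $x_\Lambda^*$ of $J_\Lambda$ tend to $v$, and that

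$$\liminf_{\Lambda\to\infty}\ \inf\{J_\Lambda(x)-\min J_\Lambda:\ |x_{i,T}|\le1/\Lambda\text{ for all }i\}\ge\lambda.$$

For large $\Lambda$, take $J(x)=R^{-2}J_\Lambda(Rx)$ with $R=\max\{1,\|x_\Lambda^*\|\}$, and divide $\delta$ by $R$. This preserves $K$ and $\mu$ and gives Assumption 2.1(c). Since $R\to1$, (b) follows. □

**Lemma B.4:** We have

$$\mathcal E_\mu\ge\frac{\mu}{e^{4\sqrt\mu\,\ell_\mu}-1}.\tag{B.6}$$

**Proof:** Take $J,h,\delta$ from Lemma B.3, and any algorithm for the corresponding $L$. Count each output, padded with zeros, as a further query at time $T$. Let $Q$ bound the total number of queries and their norms. By truncating the algorithm, we may assume that these bounds hold whatever answers it receives.

Let $U_1,\dots,U_M$ be independent, uniformly distributed $d\times(T+1)$ matrices with orthonormal columns $u_{j,s}$. Let $U$ be the block-diagonal matrix they form, and put

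$$J_U(X)=h(U^\top X)+\tfrac\mu2\|X\|^2.$$

This function satisfies Assumption 2.1. It has the same minimum value as $J$, and $J_U(X)\ge J(U^\top X)$.

Consider a modified run, in which a query $X$ of processor $i$ at time $t$ receives the answer

$$\mu X_i+\sum_{s<t}\frac{\partial h}{\partial x_{i,s}}(U^\top X)\,u_{i,s}.\tag{B.7}$$

Fix $(i,t)$ and a coordinate $(j,s)$ hidden there. Condition on the seed and on all columns except $u=u_{j,s}$. Then $u$ is uniform on the unit sphere of a known subspace of dimension $d-T$.

By Assumption 2.2, the queries of $i$ at time $t$ are determined by the answers given to the processors $l$ at times up to $p_{il}(t)$, and this part of the run depends on no other answers. The vector $u$ appears in the sum (B.7) only for processor $j$ at times later than $s\ge p_{ij}(t)$. So this part of the run depends on $u$ only through the inner products $\langle u,X_j\rangle$ with its own queries.

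List these queries in causal order, project their $j$-th blocks on the known subspace, and orthonormalize. We obtain at most $Q$ unit vectors, each determined by the inner products of $u$ with the previous ones. Given those inner products, the remaining part of $u$ is rotationally symmetric in the remaining subspace. Each new inner product therefore has second moment at most $1/(d-T-Q)$. By Markov's inequality, the probability that some query at $(i,t)$ has $|\langle u,X_j\rangle|>\delta$ is at most

$$\frac{Q^3}{\delta^2(d-T-Q)}.$$

Take a union bound over $(i,t)$ and $(j,s)$. With probability tending to 1 as $d\to\infty$, all hidden coordinates of all queries have magnitude at most $\delta$. On this event, Lemma B.3(a) shows that every answer (B.7) is the true partial gradient, so the modified run is the true run. Lemma B.3(b) then shows that the error is at least $\lambda'$.

The error is always nonnegative. Averaging over $U$, and letting $d\to\infty$ and then $\lambda'\to\lambda$, we obtain $\mathcal E_\mu\ge\lambda\ge\mu/(B-1)$. □

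**Proof of the lower bound in Theorem 3.2:** Let now $\mu\ge0$ and $\Theta=\Theta_\mu$. For every positive $\nu\ge\mu$ we have $\mathcal E_\mu\ge\mathcal E_\nu$. Lemmas B.1 and 2.1 give $\ell_\nu\le\Theta_\nu\le\Theta$. By (B.6),

$$\mathcal E_\mu\ge\frac{\nu}{e^{4\sqrt\nu\,\Theta}-1}.$$

If $\sqrt\mu\,\Theta\le0.4$, choose $\nu=0.16/\Theta^2$. Since $e^{1.6}<5$, we get $\mathcal E_\mu\ge1/(25\Theta^2)\ge S_\mu(5\Theta)^{-2}$. Otherwise choose $\nu=\mu$, and use $\sinh(5x)\ge e^{2x}$ for $x\ge0.4$. ∎

**Proof of Corollary 3.1:** For the upper bound, let every processor perform $N_0$ steps per time unit, where $N_0^2\ge L+1$. For $j\neq i$, let $\pi_{ij}(n)=N_0\,p_{ij}(\lceil n/N_0\rceil)$. The rows and columns of $K$ indexed by $P_k$ form a matrix of norm at most $2\sqrt f$. So Assumption 3.1 holds with $k_1=L+1$, with $k_D=1$ for $2\le D\le N_0$, with $k_D=2\sqrt f$ for $N_0<D\le\tau N_0$, and with $k_D=0$ beyond. Thus

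$$\sum_DD^2k_D\le3N_0^2(1+\tau^2\sqrt f).$$

Apply Theorem 3.1 with $N=N_0T$ and with equality in (3.4).

For the lower bound, take an admissible pacing. Suppose that all pairs of distinct processors in $X\times Y$ are late on $[\alpha,\beta]$, where $|X||Y|\ge4$. Then $\|K[\alpha,\beta]\|\ge(\sqrt{|X||Y|}-1)/M$, and so

$$(\beta-\alpha)^2\le\frac{2M}{\sqrt{|X||Y|}}.\tag{B.8}$$

Let $\bar\theta(t)$ be a median of the values $\theta_i(t)$. By the upper or lower half of a set of processors we mean those at or above, or at or below, its median. Applying (B.8) to the upper half of all processors at time $t$ and the lower half at time $t-1$ gives $\bar\theta(t)-\bar\theta(t-1)\le2$. Hence $\Theta_0\le2T$.

Next let $t_0=(k-1)\tau$ and $t_1=k\tau$, and let $\chi$ be a median of $\theta_j(t_0)$ over $j\in P_k$. We apply (B.8) twice.

- With $X$ the upper half of $P_k$ and $Y$ the lower half of all processors, both at time $t_0$, we get $\chi-\bar\theta(t_0)\le2f^{-1/4}$.
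- With $X$ the upper half of all processors at time $t_1$ and $Y$ the lower half of $P_k$ at time $t_0$, we get $\bar\theta(t_1)-\chi\le2f^{-1/4}$.

Summing over the periods, $\Theta_0\le4T/(\tau f^{1/4})$. Theorem 3.2 now gives

$$T^2\mathcal E_0\ge\max\Big\{\frac1{100},\frac{\tau^2\sqrt f}{400}\Big\}\ge\frac{1+\tau^2\sqrt f}{500}.\qquad∎$$

**Proof of Proposition 3.1:** Fix $\nu>0$, and apply Lemma B.1, with $\nu$ in place of $\mu$, to a maximizing $A$. List the items $(i,t)$ for $-M\le t\le2M$, all with weight 1. An item stands for the state obtained by truncating $t$ to $[0,T]$. There are at most $4M^2$ items. For $\tau=|i-j|\geq 1$, choose the arc from $(j,t-\tau)$ to $(i,t)$ whenever both items are listed.

For an unordered pair $\{i,j\}$, at most $8M$ arcs are chosen. The increments of $\vartheta$ along them telescope to $\tau(\vartheta(i,T)+\vartheta(j,T))\ge2\tau\ell_\nu$. The squares of their positive parts therefore sum to at least $\tau^2\ell_\nu^2/(2M)$. Since $S_\nu(\delta)\ge\delta$, (B.2) gives

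$$\frac{\ell_\nu^2}{M}\sum_{i<j}\frac1{|i-j|}\le4M^2.$$

The sum is at least $M(\ln M-1)$. Hence $\ell_\nu\le\bar\ell$ for every $\nu$, where $\bar\ell^{\,2}=4M^2/(\ln M-1)$. Taking $\nu=0.16/\bar\ell^{\,2}$ in (B.6), we obtain

$$\mathcal E_0\ge\mathcal E_\nu\ge\frac1{25\,\bar\ell^{\,2}}=\frac{\ln M-1}{100\,M^2}.$$

The claim follows because $\Theta_0^2\ge M^2/3$. ∎
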